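# Graph Neural Networks of Degree-Independent Depth Solve Almost All Packing and Covering LPs with Prescribed Local Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth graph neural networks (GNNs) are known to solve almost all sparse binary linear programs (LPs). The known proof deletes the few dense rows and columns and then runs a worst-case algorithm, so its depth grows with the typical degree. We ask whether an average instance needs this growth, and show that it does not. Prescribe arbitrary row and column sums, up to a small power of the number of variables. Then a GNN of depth $O(\epsilon^{-1}\log(2/\epsilon))$ gives $(1+\epsilon)$-approximate primal and dual solutions for almost all binary LPs with these sums. More generally, take a non-negative LP whose degrees, coefficients and number of local patterns are bounded in the same way. Among the instances that depth-$k$ GNNs cannot distinguish from it, almost all are solved at depth $k+O(\epsilon^{-1}\log(2/\epsilon))$. This bound is optimal up to the logarithmic factor. The proof averages conditional expectations over depths, and uses an entropy inequality in place of a degree bound.

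## 1 Introduction

GNNs are widely used to predict solutions of LPs, and sufficiently deep ones can represent those solutions (Chen et al., 2023). The networks used in practice are shallow, however, and locality is a real obstacle for them. With up to $\Delta$ non-zero entries per row and column, even a constant-factor approximation needs depth $\Omega(\log\Delta/\log\log\Delta)$ in the worst case (Kuhn et al., 2016).

Anonymous (n.d.) proposed to count instances instead. Let $\mathcal A_{m,n,\beta}$ be the set of binary $m\times n$ matrices with $\beta m$ ones. They show that a constant-depth GNN solves a $1-\eta$ fraction of the associated LPs. Their stated depth bound is $10\gamma\beta\log(\gamma\alpha\beta)/\epsilon^2$, where $\alpha=m/n$ and $\gamma$ depends on $\alpha,\beta,\eta,\epsilon$.

Randomness enters their proof only to show that dense rows and columns are rare. The rest of the instance is treated as a worst case, so this approach cannot escape the lower bound when the typical degree is large. This suggests a question.

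*Does an average LP need a deeper network when its degrees are large, or are prescribed by an adversary?*

### 1.1 Our contributions

**Packing and covering LPs.** We study the dual pair
$$\max\{\mathbf 1^Tx\mid Ax\le \mathbf 1,\ x\ge0\},\qquad \min\{\mathbf 1^Ty\mid A^Ty\ge \mathbf 1,\ y\ge0\}.$$
The matrix $A$ is $m\times n$ and its non-zero entries lie in $[1,W]$. Every row and column has between $1$ and $\Delta$ non-zero entries, where $\Delta\ge2$. Binary LPs have $W=1$. A solution is *$\rho$-approximate* if it is feasible and its value is within a factor $\rho$ of the optimum.

**Results.** We let an adversary prescribe everything that a depth-$k$ GNN sees at every node. For binary LPs and $k=1$, this means the row and column sums.

- Under a size condition, $O(\epsilon^{-1}\log(2/\epsilon))$ further layers solve almost all instances that meet the prescription (Theorem 1). The implied constant is absolute.
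- In particular, the depth needed for $\mathcal A_{m,n,\beta}$ is bounded independently of $\alpha,\beta,\eta$ once $n$ is large (Corollary 2).
- Depth $k$ and depth $\Omega(1/\epsilon)$ are both necessary in general. The network must also be tailored to the prescription, already for $k=3$ (Theorem 2).

**Our ideas.** The proof rests on three observations.

- Observation 1: The dual of the best local cover is a packing that is feasible in expectation, given what each row sees. Making this packing truly feasible solves both LPs.
- Observation 2: Predict this packing from balls of increasing radius. Once a prediction is within a factor $R$ of its final value, the later disagreements between a column and its rows form a martingale. Averaging over $T$ radii reduces their cost to $O(\log(RT)/T)$.
- Observation 3: Predictions that are still far below their final values rarely overload a row. Otherwise the final values would overload more rows than an entropy inequality allows.

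**Remark 1.** Our results concern depth. The networks have scalar node features, but their multilayer perceptrons (MLPs) store tables that can be very large. We make no claim about parameter counts or training.

## 2 Distributed LP algorithms, color refinement and GNNs

### 2.1 Earlier work

**Worst-case algorithms.** Let $\Gamma_p,\Gamma_d$ be the largest column and row sums. Kuhn et al. (2006) obtain a $(1+\epsilon)$-approximation in $O(\log\Gamma_p\log\Gamma_d/\epsilon^4)$ rounds. Li et al. (2024) state a bound of $O(\Gamma_d\log\Gamma_p/\epsilon^2)$, on which Anonymous (n.d.) builds. Diakonikolas & Kornowski (2026) use $O(\epsilon^{-1}\log n\log(mn/\epsilon))$ matrix-vector products. Each of these bounds grows with the degrees or the size.

**Random inputs.** The closest work in spirit is by Censor-Hillel et al. (2026). They overcome worst-case round lower bounds for matching, vertex cover and dominating set on random subgraphs of a known graph. We use a different input model, and obtain an approximation scheme for general packing and covering constraints.

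**Borrowed tools.** The random model in Section 3.1 is the colored configuration model of Bordenave & Caputo (2015). Lemma 4 is a conditional form of the edge-vertex entropy inequality (Bowen, 2010; Backhausz & Szegedy, 2018). Csóka et al. (2020) also prove such inequalities by telescoping. Expectations of local LP solutions are used by Kuhn et al. (2016) and Balliu et al. (2025). Bounding disagreement by martingale increments is familiar from agreement protocols (Aaronson, 2005).

### 2.2 Connection with GNNs

The graph of $A$ joins row $i$ to column $j$, written $i\sim j$, when $A_{ij}>0$. Initially each node knows only its side. A GNN layer computes
$$h_v\leftarrow\phi\Big(h_v,\sum_{u\sim v}\psi(h_u,A_{uv})\Big),$$
where $\phi,\psi$ are ReLU MLPs and $A_{uv}$ is the entry on the edge. The *width* is the dimension of the features.

*Color refinement* lets $\chi_0(v)$ be the side of $v$, and lets $\chi_{t+1}(v)$ consist of $\chi_t(v)$ and the multiset $\{(A_{uv},\chi_t(u)):u\sim v\}$. The following is standard (Xu et al., 2019).

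**Lemma 1.** *The output of a depth-$t$ GNN at $v$ is a function of $\chi_t(v)$. Conversely, on any finite set of instances, every real function of $\chi_t$ with $t\ge1$ is computed by a GNN of depth $t$ and width one.*

*Proof.* The first statement follows by induction. For the second, let $\psi$ send the finitely many pairs of a color and an entry to distinct powers of $\Delta+1$. The sum then determines the multiset. MLPs interpolate any function on a finite set. □

The *class* $\mathcal C_k(A^\circ)$ is the set of $m\times n$ matrices in which every node has the same color $\chi_k$ as in $A^\circ$. The *color of an edge* $ij$ is $(\chi_{k-1}(i),A_{ij},\chi_{k-1}(j))$. Let $K$ be the number of edge colors in $A^\circ$.

## 3 Main Result

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is $d=O(\epsilon^{-1}\log(2/\epsilon))$ with the following property. Let $k\ge1$, and let $A^\circ$ satisfy*
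$$\Delta,\,W,\,K\le n^{1/(100d)}.\tag{1}$$
*Then some GNN of depth $k+d$ and width one outputs feasible primal and dual solutions on every instance in $\mathcal C_k(A^\circ)$. Both are $(1+\epsilon)$-approximate on all but an $e^{-\sqrt n}$ fraction of the class.*

For fixed $k$, fixed $\Delta$ and a fixed finite set of entries, (1) holds for every sufficiently large instance. For binary matrices and $k=1$ we have $W=K=1$, which gives the first corollary. The second is proved in Appendix B.

**Corollary 1.** *Prescribe any realizable positive row and column sums, bounded by some $\Delta$ with $2\le\Delta\le n^{1/(100d)}$. One GNN of depth $d+1$ gives $(1+\epsilon)$-approximate primal and dual solutions for all but an $e^{-\sqrt n}$ fraction of the binary LPs with these sums.*

**Corollary 2.** *Fix $\alpha=m/n$, $\beta$ and $\eta>0$. For large $n$, one GNN of depth $d+1$ does the same for a $1-\eta$ fraction of $\mathcal A_{m,n,\beta}$, with empty rows and columns discarded.*

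### 3.1 Notations and properties of average instances

**The tree.** Cut each edge of $A^\circ$ into two *stubs*, which keep its color. Let $N_\kappa$ be the number of edges of color $\kappa$.

For each node $v$, grow a random tree from a copy of $v$. Every open stub independently picks a uniformly random stub of the same color on the opposite side. It is joined through that stub to a fresh copy of the stub's owner, whose other stubs are then open. The tree retains the names of nodes and stubs as labels. Until the proof of Theorem 1, $i$ and $j$ denote rows and columns of this tree.

Let $B_t(v)$ be the labeled ball of radius $t$ around $v$. There are finitely many possible balls of each radius. A *rule of radius $t$* assigns a number to each possible $t$-ball centered on a given side. A packing or covering rule is *feasible* if it satisfies the LP constraints in every possible tree.

For a quantity $f$ attached to columns, its *total* $\langle f\rangle$ is its expectation at the root, summed over the $n$ column roots. Totals over rows are defined likewise.

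For a finite subtree $B$, we write $\mathbb E[\,\cdot\mid B]$ for the average over regrowing the tree outside $B$. This is the usual conditional expectation for any choice of root in $B$. For $r\ge1$ put
$$F_j^r=B_{2r}(j),\qquad G_i^r=B_{2r-1}(i).$$
Thus $G_i^r\subseteq F_j^r\subseteq G_i^{r+1}$ whenever $i\sim j$. We use two properties.

- **Independence.** Given $G_i^r$, the balls $F_j^r$ for $j\sim i$ are independent, and their union is $G_i^{r+1}$. Given $F_j^r$, the balls $G_i^{r+1}$ for $i\sim j$ are independent, and their union is $F_j^{r+1}$. In both cases the new parts lie in different branches.
- **Mass transport.** For a quantity $f_{ij}$ attached to edges, the row total of $\sum_{j\sim i}f_{ij}$ equals the column total of $\sum_{i\sim j}f_{ij}$. Both equal $\sum_\kappa N_\kappa\mathbb E_\kappa f$, where $\mathbb E_\kappa$ grows the tree from a uniform pair of opposite $\kappa$-stubs. We call this the *edge total*.

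The *shape* of a ball forgets the names, and keeps the node colors $\chi_k$ and the edge colors. A rule is *anonymous* if it depends only on the shape. On a finite instance, we evaluate such a rule on the tree of non-backtracking walks from each node. The next lemma is proved in Appendix A.

**Lemma 2.**

*(a) Averaging a rule over the labelings of each shape gives an anonymous rule with the same radius and total. This preserves feasibility.*

*(b) An anonymous rule of radius $d$ is computed on $\mathcal C_k(A^\circ)$ by a GNN of depth $k+d$ and width one. If the rule is feasible, so is the output on every member of the class.*

*(c) Suppose that $d\ge7$ and (1) holds. Let $f$ be an anonymous rule of radius $d$ with values in $[0,1]$. Then $|\sum_vf_v-\langle f\rangle|\le n^{0.9}$ on all but a $\frac12e^{-\sqrt n}$ fraction of the class.*

We use natural logarithms, and the standard bound
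$$\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le \mathrm{KL}(p\|q).\tag{2}$$

**Lemma 3.** *Let $U=(U_1,\dots,U_l)$ have independent coordinates, and let all variables take finitely many values.*

*(a) For every $\xi$, we have $\sum_aI(\xi;U_a)\le I(\xi;U)$.*

*(b) Let $f\ge0$, $h=\mathbb Ef$ and $g=\mathbb E[f\mid U]$. Then*
$$\sum_a\mathbb E\big(\sqrt{\mathbb E[f\mid U_a]}-\sqrt h\big)^2\le\mathbb E[g\ln g]-h\ln h.$$

*Proof.* Let $\mu$ be the law of $U$. Subadditivity of entropy gives $\sum_a\mathrm{KL}(\pi_a\|\mu_a)\le\mathrm{KL}(\pi\|\mu)$ for every law $\pi$ with marginals $\pi_a$. For (a), let $\pi$ be the law of $U$ given $\xi$, and average. For (b), assume $h>0$, take $\pi=(g/h)\mu$ and apply (2). □

The next lemma bounds the total dependence within rows by the total entropy of the columns. No degree factor appears.

**Lemma 4.** *Let $\xi$ be a column rule of radius $2T$, and let $1\le r\le T$. Write $\xi_{\partial i}=(\xi_j)_{j\sim i}$. Let $P_i$ be the law of $\xi_{\partial i}$ given $G_i^{r+1}$. Let $Q_i$ be the product over $j\sim i$ of the laws of $\xi_j$ given $F_j^r$. Then*
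$$\langle \mathrm{KL}(P_i\|Q_i)\rangle\le\langle H(\xi_j\mid F_j^r)\rangle,$$
*where $H(\xi\mid B)$ is the entropy of the conditional law given $B$.*

*Proof.* Let $a_r$ be the column total of $H(\xi_j\mid F_j^r)$, and $b_r$ the row total of $H(\xi_{\partial i}\mid G_i^r)$. Let $f_r$ and $g_r$ be the edge totals of $H(\xi_j\mid F_j^r)$ and $H(\xi_j\mid G_i^r)$. Since $F_j^r\subseteq G_i^{r+1}$, the left side of the inequality equals $f_r-b_{r+1}$.

Lemma 3(a) at a column, given $F_j^r$, yields
$$f_r-g_{r+1}\le a_r-a_{r+1}.$$
Next apply it to $\xi_{\partial i}$ at a row, given $G_i^{r+1}$. As $\xi_j$ is a function of $\xi_{\partial i}$, we get
$$g_{r+1}-f_{r+1}\le b_{r+1}-b_{r+2}.$$
Adding shows that $f_r-b_{r+1}-a_r$ is non-decreasing in $r$. It vanishes at $r=T$. □

### 3.2 Construction of the GNN

Fix an integer $T\ge2$. Put $d=2T+3$ and $\delta=1/T$. Let $R$ be the power of two in $[2^{20}T^4,2^{21}T^4)$.

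**The covering rule.** Let $\hat y$ minimize $\langle y\rangle$ among feasible covering rules of radius $d$. This is a finite LP, with one constraint for each possible ball $B_{d+1}(j)$. Write its multipliers as a column rule $x\ge0$. By mass transport, its Lagrangian is
$$\langle y\rangle+\Big\langle x_j\Big(1-\sum_{i\sim j}A_{ij}y_i\Big)\Big\rangle=\langle x\rangle+\Big\langle y_i\Big(1-\sum_{j\sim i}A_{ij}\mathbb E[x_j\mid B_d(i)]\Big)\Big\rangle .$$
Since $B_d(i)=G_i^{T+2}$, strong duality gives $x\ge0$ with
$$\langle x\rangle=\langle\hat y\rangle,\qquad \sum_{j\sim i}A_{ij}\,\mathbb E[x_j\mid G_i^r]\le1\quad(1\le r\le T+2).\tag{3}$$

**The packing rule.** Let $x_j^r=\mathbb E[x_j\mid F_j^r]$, the least-squares prediction of $x_j$ from radius $2r$. Define
$$Y_j=x_j^T,\qquad \sigma_j=\min\{r\ge1: Y_j\le Rx_j^r\}\le T.$$
At level $r$, we call $Y_j\mathbf 1\{\sigma_j<r\}$ the *heavy* part and $Y_j\mathbf 1\{\sigma_j>r\}$ the *light* part. Each conditional expectation below is a fixed function of a ball, so it can be tabulated in advance.

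> **Algorithm 1: From a packing feasible in expectation to a feasible packing**
>
> 1. Each column computes $Z_j=\min_{i\sim j}\sum_{r=1}^T\mathbb E[Y_j\mathbf 1\{\sigma_j<r\}\mid G_i^r]$.
> 2. For $r=1,\dots,T$:
>    - Each column computes $X_j^r=\mathbb E[Y_j\mathbf 1\{\sigma_j>r\}\mid F_j^r]$. Its *load* on row $i$ is $w_{ij}^r=A_{ij}X_j^r$.
>    - Each row computes $\mu_i^r=\mathbb E[\sum_{j\sim i}w_{ij}^r\mid G_i^r]$. It picks the least power of two $S\ge R$ with $\sum_{j\sim i}w_{ij}^r\mathbf 1\{w_{ij}^r\le1/S\}\le\mu_i^r+\delta$.
>    - The row calls $j$ *coarse* if $w_{ij}^r>1/S$. It *rejects* a coarse $j$ if the coarse columns $j'$ with $X_{j'}^r\ge X_j^r$ have combined load greater than $\delta$.
>    - Set $\tilde X_j^r=0$ if some row rejects $j$, and $\tilde X_j^r=X_j^r$ otherwise.
> 3. Return $\hat x_j=\big(Z_j+\sum_{r=1}^T\tilde X_j^r\big)/(T+2)$.

The number $S$ exists because the truncated sum is zero for large $S$. The rule $\hat x$ has radius at most $2T+2$. Our GNN is obtained from $\hat x$ and $\hat y$ by Lemma 2.

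### 3.3 Correctness

Conditioning (3) on $F_j^r$ gives
$$A_{ij}x_j^r\le1\qquad(i\sim j,\ r\le T+1).\tag{4}$$
On the event $\sigma_j>r$, we have $Y_j>Rx_j^r\ge RX_j^r$. If $X_j^r>0$, this event has positive probability given $F_j^r$. Hence (4) and (3) imply
$$w_{ij}^r\le1/R,\qquad \mu_i^r\le1.\tag{5}$$

**Claim 1.** *The rule $\hat x$ is feasible.*

*Proof.* Fix a row $i$. At level $r$, the coarse columns it does not reject have load at most $\delta$: consider the one with the least $X_j^r$. Therefore $\sum_jA_{ij}\tilde X_j^r\le\mu_i^r+2\delta$. Using this row in the minimum defining $Z_j$, we obtain
$$(T+2)\sum_jA_{ij}\hat x_j\le\sum_{r=1}^T\Big(\sum_jA_{ij}\mathbb E[Y_j\mathbf 1\{\sigma_j\ne r\}\mid G_i^r]+2\delta\Big)\le T+2.$$
The last step uses $\mathbb E[Y_j\mid G_i^r]=\mathbb E[x_j\mid G_i^r]$ and (3). □

**Claim 2.** $\langle Z\rangle\ge\langle(T-\sigma)Y\rangle-7\ln(eRT)\langle x\rangle$.

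*Proof.* Fix a column $j$ and $q\in[T]$. Put $f=Y_j\mathbf 1\{\sigma_j=q\}$ and $b=Rx_j^q$, so that $0\le f\le b$. Define
$$h^r=\mathbb E[f\mid F_j^r],\qquad z_i^r=\mathbb E[f\mid G_i^r],\qquad \Phi_q=\max_{i\sim j}\sum_{r=q+1}^T(h^{r-1}-z_i^r).$$
Summing over $q$ gives $\langle Z\rangle\ge\langle(T-\sigma)Y\rangle-\sum_q\langle\Phi_q\rangle$.

To bound $\Phi_q$, condition on $F_j^q$, which fixes $b$ and $h^q$. We may assume $h^q>0$. Let
$$s_{i,r}=\mathbb E\big[(\sqrt{h^{r-1}}-\sqrt{z_i^r})^2\mid F_j^{r-1}\big],\qquad s=\sum_{r=q+1}^T\sum_{i\sim j}s_{i,r},\qquad h^*=\max_{q\le r\le T}h^r.$$
Apply Lemma 3(b) at each step and telescope. This gives
$$\mathbb Es\le\mathbb E[h^T\ln h^T]-h^q\ln h^q\le h^q\ln(b/h^q).$$
Doob's inequality $\Pr[h^*>t]\le h^q/t$, together with $h^*\le b$, gives $\mathbb Eh^*\le h^q\ln(eb/h^q)$.

Now put $g_{i,r}=2\sqrt{h^{r-1}}(\sqrt{h^{r-1}}-\sqrt{z_i^r})$. Then
$$h^{r-1}-z_i^r=g_{i,r}-(\sqrt{h^{r-1}}-\sqrt{z_i^r})^2.$$
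Given $F_j^{r-1}$, the variable $g_{i,r}$ therefore has mean $s_{i,r}$ and second moment $4h^{r-1}s_{i,r}$. The vector $M$ with coordinates $M_i=\sum_r(g_{i,r}-s_{i,r})$ is the final value of a martingale. Its predictable quadratic variation $V$ is at most $4h^*s$, and $\Phi_q\le\|M\|_2+s$.

We use the stopping argument of Lenglart. Stopping the martingale before its predictable variation exceeds $t^2$ shows that
$$\Pr[\|M\|_2>t]\le\Pr[V>t^2]+t^{-2}\,\mathbb E\min(V,t^2).$$
Integration gives $\mathbb E\|M\|_2\le3\,\mathbb E\sqrt V\le3\,\mathbb E(h^*+s)$. Consequently
$$\mathbb E[\Phi_q\mid F_j^q]\le7h^q\ln(eb/h^q).$$
Summed over $q$, the totals of $h^q$ and $b$ are $\langle x\rangle$ and $RT\langle x\rangle$. The log-sum inequality finishes the proof. □

For the light parts, fix $r$ and omit it from $X_j^r$, $\tilde X_j^r$, $w_{ij}^r$ and $\mu_i^r$. For $u>0$ and a power of two $S\ge R$, define
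$$\nu(u)=\langle\mathbf 1\{X_j>u\}\rangle,\qquad J_i=J_i(S,u)=\{j\sim i: X_j>u,\ w_{ij}>1/S\}.$$
Write $w(J)=\sum_{j\in J}w_{ij}$. Let $E_i(S,u)$ be the event $w(J_i)\ge\delta/8$.

**Claim 3.** $\langle\mathbf 1_{E_i(S,u)}\rangle\le4Se^{\delta^2S/64}\,\nu(u)$.

*Proof.* If $X_j>u$ and $\sigma_j>r$, let $\xi_j$ be the largest number of the form $2^lRX_j$, with integer $l\ge0$, that is at most $Y_j$. Otherwise let $\xi_j=0$.

Given $F_j^r$, when $X_j>u$, the mean of $\xi_j$ lies in $[X_j/2,X_j]$. So $\xi_j$ is non-zero with probability at most $1/R$, and takes its $l$-th value with probability at most $2^{-l}/R$. Its entropy is thus at most $(2\ln(2R)+1)/R\le1$. When $X_j\le u$, its entropy is zero. Lemma 4 gives
$$\langle\mathrm{KL}(P_i\|Q_i)\rangle\le\nu(u).\tag{6}$$
The set $J_i$ is determined by $G_i^{r+1}$. Let $O_i$ be the event $\sum_{j\in J_i}A_{ij}\xi_j\ge2$. We bound $Q_i(O_i)$ from both sides.

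*Upper bound.* Put $z_{ij}=\mathbb E[x_j\mid G_i^{T+1}]$, so $\sum_jA_{ij}z_{ij}\le1$ by (3). If $O_i$ occurs in the tree, some $j\in J_i$ has $\xi_j>0$ and $z_{ij}\le Y_j/2$. Such a column satisfies
$$X_j>u\quad\text{and}\quad\max_{i'\sim j}A_{i'j}Y_j>1/S.\tag{7}$$
Condition on a ball $F_j^T$ for which (7) holds. By (4), $x_j^{T+1}\le SY_j$. Lemma 3(b) then gives
$$\sum_{i\sim j}\mathbb E(\sqrt{z_{ij}}-\sqrt{Y_j})^2\le Y_j\ln S.$$
Each row with $z_{ij}\le Y_j/2$ contributes at least $Y_j/12$, so the expected number of such rows is at most $12\ln S$. By mass transport, $\langle P_i(O_i)\rangle\le12\nu(u)\ln S$.

Inequality (2) implies $Q_i(O_i)\le2P_i(O_i)+2\,\mathrm{KL}(P_i\|Q_i)$. With (6), this yields
$$\langle Q_i(O_i)\rangle\le(24\ln S+2)\,\nu(u)\le S\nu(u).\tag{8}$$

*Lower bound.* Suppose that $E_i(S,u)$ holds. Take a minimal $J\subseteq J_i$ with $w(J)\ge\delta/8$. Then $|J|\le S$. Put $\lambda=128/\delta\le R$. Form a product law $Q'$ from $Q_i$ by multiplying the probability of each non-zero value of $\xi_j$ by $\lambda$, for every $j\in J$.

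Under $Q'$, the sum $\sum_{j\in J}A_{ij}\xi_j$ has independent terms in $[0,1]$ and mean at least $\lambda\delta/16=8$. Chebyshev's inequality gives $Q'(O_i)\ge1/2$. Moreover,
$$\mathbb E_{Q_i}(dQ'/dQ_i)^2\le(1+\lambda^2/R)^{|J|}\le e^{\delta^2S/64}.$$
By Cauchy–Schwarz, $Q_i(O_i)\ge\frac14e^{-\delta^2S/64}$. Comparing with (8) proves the claim. □

**Claim 4.** $\langle X-\tilde X\rangle\le\delta\langle X\rangle$.

*Proof.* Fix $u>0$ and condition on $G_i^r$. The variables $X_j$ for $j\sim i$ are then independent. We need three estimates.

First, let $V_i(S)$ be the event $\sum_jw_{ij}\mathbf 1\{w_{ij}\le1/S\}>\mu_i+\delta$. This sum has mean at most $\mu_i$ and variance at most $1/S$. Bernstein's inequality gives $\Pr[V_i(S)]\le e^{-\delta^2S/3}$.

Second, (5) shows that $L_i=\sum_jw_{ij}$ satisfies $\mathbb EL_i^2\le2$.

Third, $\Pr[w(J_i)>\delta]\le\Pr[E_i(S,u)]^4$, by the block argument of Hoffmann-Jørgensen. Reveal the terms $w_{ij}\mathbf 1\{j\in J_i\}$ in a fixed order, and close a block whenever its sum reaches $\delta/8$. Each term is at most $1/R\le\delta/8$, so every block has sum less than $\delta/4$. Thus $w(J_i)>\delta$ forces four closed blocks. Given the earlier blocks, the next one closes with probability at most $\Pr[E_i(S,u)]$.

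Suppose that row $i$ picks $S$ and rejects a column with $X_j>u$. By (5), $S\ge2R$, so $V_i(S/2)$ holds. Also $w(J_i)>\delta$, and the row rejects at most $|J_i|\le SL_i$ such columns. Apply Hölder's inequality with exponents $2,4,4$. The expected number of columns with $X_j>u$ that row $i$ rejects is at most
$$\sum_S\sqrt2\,S\,\Pr[E_i(S,u)\mid G_i^r]\,e^{-\delta^2S/24},$$
where $S$ ranges over the powers of two from $2R$ on. Mass transport and Claim 3 give
$$\langle\mathbf 1\{X_j>u,\ j\text{ is rejected}\}\rangle\le\nu(u)\sum_S6S^2e^{-\delta^2S/40}.$$
Since $S\ge2^{20}/\delta^4$, we have $\delta^2S/40\ge25\sqrt S$. Each term of the sum is therefore at most $1/S$, and the sum is at most $1/R\le\delta$. Integrate over $u$. □

**Proof of Theorem 1.** We have $\sum_r\langle X^r\rangle=\langle(\sigma-1)Y\rangle$ and $\langle X^r\rangle\le\langle Y\rangle=\langle x\rangle$. Claims 2 and 4, together with (3), give
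$$\langle\hat x\rangle\ge\frac{T-2-7\ln(eRT)}{T+2}\,\langle\hat y\rangle .$$
Choose $T=O(\epsilon^{-1}\log(2/\epsilon))$, with $T\ge1/\epsilon$, so that $\langle\hat y\rangle\le(1+\epsilon/2)\langle\hat x\rangle$. Summing the covering constraints gives $n\le\Delta W\langle\hat y\rangle$. Hence
$$(1+\epsilon)\langle\hat x\rangle-\langle\hat y\rangle\ge\frac{\epsilon n}{3\Delta W}.\tag{9}$$

Both rules take values in $[0,1]$: this holds for $\hat x$ by feasibility, and for $\hat y$ by optimality. Lemma 2(a,b) turns them into one GNN, since the colors distinguish rows from columns. Its outputs are feasible throughout the class.

Condition (1) implies $n\ge2^{100d}$, so the right side of (9) exceeds $3n^{0.9}$. By Lemma 2(c), $\sum_i\hat y_i\le(1+\epsilon)\sum_j\hat x_j$ on all but an $e^{-\sqrt n}$ fraction of the class. On these instances, weak duality shows that both solutions are $(1+\epsilon)$-approximate. □

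## 4 Lower Bounds

A GNN *$\rho$-solves* an instance if both of its outputs are $\rho$-approximate.

**Theorem 2.** *In each statement, $A^\circ$ is binary and can be chosen to satisfy (1) for any given $d$.*

*(a) For every $t\ge1$ there is $A^\circ$ with $\Delta=2$ such that a depth-$t$ GNN $(1+\frac1{320t})$-solves at most an $e^{-\sqrt n}$ fraction of $\mathcal C_1(A^\circ)$.*

*(b) For all $k,\rho\ge1$ there is $A^\circ$ such that no GNN of depth $k-1$ $\rho$-solves any member of $\mathcal C_k(A^\circ)$.*

*(c) For every GNN and every $\rho\ge1$ there is $A^\circ$ such that this GNN $\rho$-solves no member of $\mathcal C_3(A^\circ)$.*

*Proof.* (a) Put $p=1/(4t)$, and let $n$ be a large multiple of $4t$. Prescribe column sums $2$, with $2pn$ rows of sum $1$ and $(1-p)n$ rows of sum $2$. Every component is then a path or a cycle.

The tree grown from a row of sum $1$ is a path, and it has $\ell$ columns with probability $p(1-p)^{\ell-1}$. So $\ell$ is odd and lies between $4t$ and $8t$ with probability at least $2tp(1-p)^{8t}\ge1/32$. By Lemma 2(c), all but an $e^{-\sqrt n}$ fraction of the class contain at least $pn/40$ such paths.

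On each of them, columns $2t$ and $2t+1$ have the same color $\chi_t$ and share a row. A feasible output thus gives column $2t+1$ at most $1/2$. The other columns split into adjacent pairs, so the path receives at most $\ell/2$. Its optimum is $(\ell+1)/2$. The overall loss is at least $pn/80=n/(320t)$, while the optimum is at most $n$.

(b) We use the construction of Kuhn et al. (2016, Section 3). For all $t$ and $\rho$, it provides a graph $\mathcal G$ without isolated vertices and a vertex set $C$, the union of their first two clusters, with these properties:

- The radius-$t$ views of the vertices of $C$ are isomorphic trees.
- The set $C$ contains two adjacent vertices.
- $|C|>2\rho^2\tau$, where $\tau$ is the vertex cover number of $\mathcal G$.

A fractional vertex cover that is constant on $C$ therefore costs more than $\rho^2\tau$.

Take $t=k$. Let $A^\circ$ consist of many disjoint copies of the incidence matrix of $\mathcal G$, with vertices as rows. For a GNN of depth $k-1$, the outputs and the left sides of all constraints are functions of $\chi_k$. If it $\rho$-solves some member of the class, its outputs on $A^\circ$ are therefore feasible and satisfy $\sum y\le\rho^2\sum x$. On each copy $\sum x\le\tau$, and $y$ is constant on $C$. This is a contradiction.

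(c) Take $\mathcal G$ with $t$ exceeding the depth of the GNN by $2$. For each bijection $\pi$ from its edges to $\{1,\dots,|E(\mathcal G)|\}$, form $A_\pi$ from the incidence matrix by attaching $\pi(j)$ new rows of degree one to column $j$. The optimum is still at most $\tau$.

Suppose that the GNN $\rho$-solves every $A_\pi$. Move the $y$-value of each new row to the two endpoints of its edge, half to each. Then average over $\pi$. This gives a fractional vertex cover of cost at most $\rho\tau$ that is constant on $C$, which is impossible. The same argument, with cost $\rho^2\tau$, shows that for some $\pi$ the outputs are infeasible or have $\sum y>\rho^2\sum x$.

Let $A^\circ$ consist of many copies of this $A_\pi$. Within a copy, $\chi_1$ identifies each column, and $\chi_2$ identifies the set of columns of each row. So $\chi_3$ is a function of $\chi_2$. By induction, each member of $\mathcal C_3(A^\circ)$ has the same colors as $A^\circ$ in every round. The GNN fails on all of them. □

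## 5 Conclusion

The depth needed for an average packing or covering LP does not grow with its degrees or coefficients, within the range (1). If an adversary fixes $k$ rounds of local structure, about $1/\epsilon$ further layers suffice.

Three questions remain open. We do not know whether the factor $\log(1/\epsilon)$ is necessary. We do not know whether Corollary 1 holds without any bound on the sums. Finally, Theorem 2(c) leaves open whether a single network can serve all row and column sums at once.

## References

S. Aaronson. The complexity of agreement. *STOC*, 2005.

Anonymous. Towards explaining the power of constant depth graph neural networks for structured linear programming. Manuscript, n.d.

Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 2018.

A. Balliu et al. New limits on distributed quantum advantage: Dequantizing linear programs. arXiv:2506.07574, 2025.

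C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probability Theory and Related Fields*, 2015.

L. Bowen. The ergodic theory of free group actions: Entropy and the f-invariant. *Groups, Geometry, and Dynamics*, 2010.

K. Censor-Hillel, A. Dudeja, and G. Giakkoupis. Distributed stochastic graph algorithms. arXiv:2605.21248, 2026.

Z. Chen, J. Liu, X. Wang, and W. Yin. On representing linear programs by graph neural networks. *ICLR*, 2023.

E. Csóka, V. Harangi, and B. Virág. Entropy and expansion. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2020.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM*, 2016.

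Q. Li, M. Ouyang, and Y. Wang. A simple distributed algorithm for sparse fractional covering and packing problems. arXiv:2409.16168, 2024.

N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Proof of Lemma 2

**Part (a).** A labeling of a shape independently gives each node a name of the correct color, and a color-preserving assignment of that name's stubs to its edges. In a total, a labeled ball has weight $\prod_e1/N_{\kappa(e)}$, where $e$ ranges over its edges. This weight depends only on the shape, so averaging preserves totals. A uniform labeling restricts to a uniform labeling on every smaller ball. Each constraint for the averaged rule is thus an average of constraints for the original rule.

**Part (b).** In a member of the class, the non-backtracking walks from any node form a possible shape. Feasibility therefore transfers. The radius-$d$ shape at $v$ is determined by $\chi_{k+d}(v)$: expand the neighbor lists recursively, deleting one entry for the parent each time. Now apply Lemma 1.

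**Part (c).** A *pairing* matches the row stubs to the column stubs within each color. It is *simple* if it has no parallel edges.

In a simple pairing, induction on $t\le k$ shows that every node has the same $\chi_t$ as in $A^\circ$. Conversely, each member of the class arises from exactly $\prod_{v,\kappa}d_{v,\kappa}!$ pairings, where $d_{v,\kappa}$ counts the $\kappa$-stubs at $v$. So a uniform member of the class is a uniform pairing conditioned to be simple.

Let $N\le n\Delta$ be the number of edges, and put $D=\Delta^{d+2}\le n^{0.02}$. Condition (1) gives $n\ge2^{700}$. We first study $\sum_vf_v$ in an unconditioned pairing.

*Expectation.* Explore the pairing and the tree from the same root, to depth $d$. They can be coupled to agree until the tree picks a stub of a node already visited. At a step of color $\kappa$, this has probability at most $D/N_\kappa$.

Summed over all roots, the expected number of open copies of a given stub at depth $t$ is at most $\Delta^t$. Indeed, it is $1$ at depth $0$. Each step averages these numbers within a color, and then sums over at most $\Delta$ entry stubs. The expected number of steps of color $\kappa$, over all roots, is thus at most $2N_\kappa\Delta^d\le N_\kappa D$. It follows that
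$$\Big|\mathbb E\sum_vf_v-\langle f\rangle\Big|\le KD^2\le n^{0.05}.$$

*Concentration.* A *switch* exchanges the partners of two row stubs of one color. It changes $\sum_vf_v$ by at most $4D$. Azuma's inequality for the martingale that exposes one edge at a time (see Wormald, 1999) gives
$$\Pr\Big[\Big|\sum_vf_v-\langle f\rangle\Big|>n^{0.9}\Big]\le2\exp\Big(-\frac{(n^{0.9}/2)^2}{32ND^2}\Big)\le2e^{-n^{0.7}}.\tag{10}$$

*Simplicity.* Call a color *small* if $N_\kappa\le2\Delta^2$. With probability at least $N^{-2K\Delta^2}$, all small colors are paired as in $A^\circ$. Condition on this event.

Call an edge *bad* if its color is not small and it is parallel to another edge. Given the other edges at its row, a stub of a color $\kappa$ that is not small lies in a bad edge with probability at most $\Delta^2/(N_\kappa-\Delta)\le2\Delta^2/N_\kappa$. So with probability at least $1/2$ there are at most $4K\Delta^2$ bad edges.

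For a bad edge $ij$, there is an edge $i'j'$ of the same color with $i\not\sim j'$ and $i'\not\sim j$, because at most $2\Delta^2$ edges are excluded. Switching these two edges reduces the number of bad edges. Hence these pairings are within $4K\Delta^2$ switches of a simple one. At most $N^{8K\Delta^2}$ pairings are that close to any given pairing. Therefore
$$\Pr[\text{simple}]\ge\tfrac12N^{-10K\Delta^2}\ge e^{-n^{0.1}}.$$
Dividing (10) by this bound proves (c). □

## B Proof of Corollary 2

Call a matrix *typical* if all degrees are at most $\ln n$ and, on each side, the number of nodes of each degree is within $n^{0.6}$ of its mean. Hypergeometric tail bounds and Azuma's inequality show that a $1-o(1)$ fraction of $\mathcal A_{m,n,\beta}$ is typical. Typicality depends only on the row and column sums, and a typical matrix has $\Theta(n)$ non-empty columns.

Form $A^\circ$ from one typical matrix by discarding its empty rows and columns, and adding a disjoint all-ones $t\times t$ block for each $t\le\ln n$. Take the anonymous rules $\hat x,\hat y$ constructed for $A^\circ$ with $k=1$. Every tree with degrees between $1$ and $\ln n$ is a possible shape, so these rules are feasible on every typical $A$.

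For large $n$, the degree distributions of $A$ and $A^\circ$, both plain and size-biased, are within $n^{-1/3}$ in total variation. Their numbers of nodes differ by $O(n^{0.6})$, and a ball has at most $(\ln n)^{d+1}$ nodes. So the totals of $\hat x$ and $\hat y$ change by $O(n^{0.7})$ when the tree is grown from $A$ instead. The slack in (9) is $\Omega(\epsilon n/\ln n)$. Lemma 2(c), applied to each typical class $\mathcal C_1(A)$, completes the proof. □
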